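# Spectral Leverage and Consistency of the Global Lasso in Regression with Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lasso for regression with autoregressive errors (REGAR) penalizes both the regression and the autoregression coefficients, and its criterion is not convex. We ask how many covariates its global minimizer can tolerate when the number of lags also grows. The answer depends on the leverage of the covariates in the frequency domain. Suppose that the errors form a fixed stationary autoregression with sub-Gaussian innovations, the regression coefficient has bounded norm, the tuning parameters are of order $n^{-1/2}$, and $q=O(n^{1-\delta})$ lags are fitted. For every fixed design with spectral leverage at most $c/\log n$, where $c<\log 2$, the innovation variance and the log spectrum of the errors are estimated consistently. For stationary Gaussian designs with regular spectra, this holds for $c<1$, and the regression coefficient is estimated consistently as well. Both constants are sharp when $q/\log^2n\to\infty$. The modified (adaptive) lasso, with weights from the global least squares fit, can fail much earlier. For such Gaussian designs with $p$ covariates and $n/\sqrt q\ll p\ll n/\log n$, its variance estimate tends to zero, although the traditional lasso is consistent.

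**Key words:** Adaptive Lasso; Global Minimizer; REGAR; Spectral Leverage

## 1 Introduction

Regression with autoregressive errors is usually fitted by minimizing the sum of squares of Cochrane and Orcutt (1949). Wang, Li and Tsai (2007) added two lasso penalties (Tibshirani, 1996) to this criterion, one for the covariates and one for the lags. They also proposed a modified estimator, lasso\*, whose weights are akin to those of Zou (2006). With the numbers $p$ of covariates and $q$ of lags fixed, they showed that a local minimizer of lasso\* has the oracle property of Fan and Li (2001), whereas the traditional lasso is biased. In that theory, the penalty on the lags has no effect on the limit law of the regression estimator.

The criterion is not convex, and examples with several minima have long been known (Dufour, Gaudry and Liem, 1980). Later work in growing dimension has dealt with convex criteria. Nardi and Rinaldo (2011) let $q$ grow in a pure autoregression, and Basu and Michailidis (2015) studied the ordinary lasso under correlated errors. Closest to our setting, Chronopoulos, Chrysikou and Kapetanios (2022) and Nobari and Gibberd (2024) first estimate the autoregressive filter and then apply the lasso to the filtered data. These results do not describe the joint minimizer when $p$ and $q$ grow.

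Joint minimization brings a particular danger. The covariates can cancel the errors on a narrow band of frequencies, and a series with a gap in its spectrum can be predicted almost perfectly by a long autoregression (Rosenblatt, 1957). Such a predictor needs enormous coefficients, so the penalty on the lags limits the damage. This leads us to ask for which designs the penalty is enough.

We show that the answer is given by the largest leverage of a frequency, much as the largest leverage of an observation governs least squares in Huber (1973). Under the usual tuning and the conditions of Section 3, and with $q/\log^2n\to\infty$, the critical leverage is $\log 2/\log n$ over all fixed designs. It is $1/\log n$ for each regular stationary Gaussian design. In the Gaussian case we also find a wide range of $(p,q)$ in which the traditional lasso is consistent and lasso\*, weighted by the global least squares fit, is not. This reverses their ranking in fixed dimension.

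Section 2 defines the estimators and the spectral leverage. Section 3 states the results, Section 4 gives two examples, and Section 5 closes with a discussion. All proofs are in the Appendix.

## 2 Lasso Estimators and Spectral Leverage

We observe $N=n+q$ values from the REGAR model

$$y_t=x_t'\beta^0+e_t,\qquad e_t=\phi_1^0e_{t-1}+\cdots+\phi_q^0e_{t-q}+\epsilon_t,$$

where $x_t\in\mathbb R^p$ and $X=(x_1,\dots,x_N)'$. For $\theta=(\beta',\phi')'$, put

$$L_n(\theta)=\sum_{t=q+1}^{N}\Big[(y_t-x_t'\beta)-\sum_{j=1}^q\phi_j(y_{t-j}-x_{t-j}'\beta)\Big]^2 .$$

The lasso estimator $\hat\theta$ is any global minimizer of

$$Q_n(\theta)=L_n(\theta)+n\lambda\|\beta\|_1+n\gamma\|\phi\|_1 .$$

The lasso\* estimator $\hat\theta^*$, with the weights proposed by Wang *et al.* (2007), is any global minimizer of

$$Q_n^*(\theta)=L_n(\theta)+\lambda^*\log n\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_j|}+\gamma^*\log n\sum_{j=1}^q\frac{|\phi_j|}{|\tilde\phi_j|}.$$

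Here $\tilde\theta$ is a global minimizer of $L_n$, or any point where $L_n$ is within 1 of its infimum. A coefficient whose pilot value is zero is held at zero.

Let $a_\phi(z)=1-\sum_j\phi_jz^j$ and $a_0=a_{\phi^0}$. We assess the fitted error process by $\hat\sigma^2=L_n(\hat\theta)/n$ and by the log spectral distance

$$d(\phi)=\frac1{2\pi}\int_{-\pi}^{\pi}|\log\rho_\phi(\omega)|\,d\omega,\qquad \rho_\phi(\omega)=\frac{|a_\phi(e^{i\omega})|^2}{|a_0(e^{i\omega})|^2}.$$

For $k$ modulo $N$, let $\omega_k=2\pi k/N$ and $\xi_k=N^{-1/2}(e^{it\omega_k})_{t=1}^N$. Let $C_\phi$ be the circular filter $(C_\phi r)_t=r_t-\sum_j\phi_jr_{t-j}$, with indices modulo $N$, and let $C_0=C_{\phi^0}$. If $H$ is the orthogonal projection onto the columns of $C_0X$, the *spectral leverage* of $\omega_k$ is

$$h_k=\xi_k^*H\xi_k .$$

Like ordinary leverages, the $h_k$ lie in $[0,1]$ and sum to the rank of $X$.

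## 3 Theoretical Properties

Both $p$ and $q$ may depend on $n$. Write $\Lambda=\log(\gamma^{-2})$. We use the following conditions.

(C.1) The $\epsilon_t$ are independent with a fixed sub-Gaussian law of mean 0 and variance $\sigma^2>0$. The polynomial $a_0$ is fixed, has degree $q_0\le q$, and has no root in the closed unit disk. The process $e_t$ is stationary.

(C.2) $q=O(n^{1-\delta})$ for some $\delta>0$.

(C.3) $\|\beta^0\|=O(1)$. The tuning parameters are positive and nonrandom, with $\lambda\sqrt p\to0$ and $\Lambda\asymp\log n$.

The choice $\lambda\asymp\gamma\asymp n^{-1/2}$ of Wang *et al.* (2007) is allowed whenever $p=o(n)$, and it gives $\Lambda=\log n+O(1)$. No sparsity of $\beta^0$ is assumed.

### 3.1 The Lasso Estimator with a Fixed Design

**Theorem 1.** *Assume (C.1)–(C.3), and let $X$ be nonrandom with rank $p$.*

*(a) If $p\log n/n\to0$, then $\hat\sigma^2\to_p\sigma^2$ and $d(\hat\phi)\to_p0$.*

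*(b) Suppose that, for a constant $c>0$, all but $o(n/\log n)$ of the $h_k$ are at most $\{c+o(1)\}/\Lambda$. Then*

$$\hat\sigma^2\ge\sigma^2\min\{1,2e^{-c}\}+o_p(1).$$

*If $c<\log2$, then the conclusions of (a) hold.*

The proof is given in Appendix B. Theorem 1 needs no stationarity or eigenvalue condition on the covariates. We next show that its bound is attained for every $c$ and every $\phi^0$.

**Theorem 2.** *Assume (C.1)–(C.3) and $q/\log^2n\to\infty$. Let $N=Jp$ for an integer $J$ with $\Lambda/J\to c\in(0,\infty)$, and let the $l$th column of $C_0X$ be $\sqrt N$ times the indicator of time $lJ$. Then $h_k=1/J$ for all $k$, and*

$$\hat\sigma^2\to_p\sigma^2\min\{1,2e^{-c}\}.$$

The proof is in Appendix C. Thus $\log2$ cannot be increased, and equally spaced dummy variables for the innovations form a least favorable design.

### 3.2 The Lasso Estimator with a Gaussian Design

For random covariates we add one condition.

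(C.4) The process $x_t$ is centered, stationary, Gaussian and independent of $\{\epsilon_t\}$. With $\Gamma_j=E(x_{t+j}x_t')$, we have $\sum_j(1+|j|)\|\Gamma_j\|=O(1)$. The eigenvalues of $F(\omega)=\sum_j\Gamma_je^{-ij\omega}$ are bounded away from zero, uniformly in $\omega$ and $n$.

Let $\tilde x_t=x_t-\sum_j\phi_j^0x_{t-j}$ and $B=E(\tilde x_t\tilde x_t')$. The population spectral leverage and its maximum are

$$h(\omega)=N^{-1}|a_0(e^{i\omega})|^2\,\mathrm{tr}\{B^{-1}F(\omega)\},\qquad h_{\max}=\max_\omega h(\omega).$$

The function $h$ is even and has average $p/N$. Under (C.4), both $h$ and its derivative are $O(p/N)$.

**Theorem 3.** *Assume (C.1)–(C.4) and $h_{\max}\Lambda\to c\in[0,\infty)$.*

*(a) If $c<1$, then $\hat\sigma^2\to_p\sigma^2$, $d(\hat\phi)\to_p0$ and $\|\hat\beta-\beta^0\|\to_p0$.*

*(b) If $c>1$ and $q/\log^2n\to\infty$, then for some $\alpha>0$,*

$$P\big\{\hat\sigma^2\le(1-\alpha)\sigma^2\ \text{ and }\ \|\hat\beta-\beta^0\|\ge\alpha\big\}\to1.$$

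*(c) If, in (b), the $x_t$ are serially independent and $\phi^0=0$, then $\hat\sigma^2\to_p\sigma^2ce^{1-c}$.*

The proof is given in Appendix D. Theorem 3 shows that the size of the penalty on the lags can decide whether $\hat\beta$ is consistent. The failure in (b) occurs although $(p+q)/n\to0$, and it occurs even if $\beta^0=0$.

**Remark 1.** The two constants can be understood informally as follows. The penalty keeps $\log\rho_\phi$ below about $\Lambda$, and the average of $\log\rho_\phi$ cannot be negative. Hence cancelling the errors on a fraction $b$ of the frequencies lowers $\log\hat\sigma^2$ by at most $b\Lambda$. The cancellation adds noise at the other frequencies. For a Gaussian design and small $b$, this raises $\log\hat\sigma^2$ by at least $b/h_{\max}$ to first order. For the worst fixed design, that cost is smaller by the factor $\log 2$.

### 3.3 The Lasso\* Estimator

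**Theorem 4.** *Assume (C.1), (C.2) and (C.4), with $qp^2/n^2\to\infty$ and $p\log n/n\to0$. Let $\lambda^*$ and $\gamma^*$ be positive and $O_p(1)$; they may depend on the data. Then $L_n(\hat\theta^*)/n\to_p0$, and $P(\|\hat\phi^*\|>n^r)\to1$ for every fixed $r$.*

The proof is in Appendix E. If (C.3) also holds, Theorem 3(a) applies with $c=0$, so the traditional lasso is consistent in the same setting. One such case is $q\asymp n^{1/2}$ and $p\asymp n^{4/5}$.

**Remark 2.** The failure is inherited from the pilot, and it can be repaired. In the setting of Theorem 4 and under (C.3), replace $\tilde\theta$ by $\hat\theta$, and let $\lambda^*,\gamma^*$ be positive constants. The inequality $Q_n^*(\hat\theta^*)\le Q_n^*(\hat\theta)$ then gives $L_n(\hat\theta^*)\le n\sigma^2+o_p(n)$ and $\|\hat\phi^*\|_1=O_p(n/\gamma)$. The proof of Theorem 3(a) with $c=0$ uses only such a bound on $L_n$ and a polynomial bound on $\|\phi\|_1$. Hence its three conclusions hold for this version of lasso\*.

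## 4 Examples

Throughout this section, (C.1)–(C.3) hold, $\lambda\asymp\gamma\asymp n^{-1/2}$, and $q/\log^2n\to\infty$.

### 4.1 Serially Independent Covariates

If the $x_t$ in (C.4) are independent, the threshold of Theorem 3 is

$$p=\frac{1+\|\phi^0\|^2}{\max_\omega|a_0(e^{i\omega})|^2}\times\frac n{\log n}.$$

It does not depend on the covariance of $x_t$. The first factor is 1 for white noise and $\{1+(\phi^0_1)^2\}/(1+|\phi^0_1|)^2$ for AR(1) errors. For the error model simulated by Wang *et al.* (2007), $a_0(z)=1-0.5z+0.7z^3$, and the factor is about $0.436$.

### 4.2 Periodic Dummy Variables

Suppose that the errors are white noise and that every $J$th observation receives its own dummy variable, scaled as in Theorem 2. Let $J\sim r\log_2n$. If $r>1$, then $\hat\sigma^2$ and the fitted log spectrum are consistent. If $r<1$, then $\hat\sigma^2\to_p2^{1-1/r}\sigma^2$. For $r=1/2$, the fit appears to explain half the variance of pure noise, although the dummies remove a vanishing fraction of the data.

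## 5 Discussion

The lasso penalty on the lags gives protection because it is unbounded. Wang *et al.* (2007) suggested shrinking the partial autocorrelations as a topic for further study, and an $\ell_1$ penalty on them behaves differently. The spurious filters constructed below are stationary, so that penalty is at most $n\gamma q$ for them. Under (C.3) and the conditions of Theorem 4, with $\gamma q\to0$, the infimum of such a criterion is therefore $o_p(n)$.

Three questions remain open. First, we prove consistency of $\hat\phi$ only in log spectral distance, and of $\hat\beta$ only for Gaussian designs. Rates, selection and the boundary case $c=1$ are not treated. Second, $\lambda$ and $\gamma$ are nonrandom here. Third, our results concern global minimizers, and they do not say which minimizer the alternating algorithm reaches from a consistent start.

## Appendix

### Appendix A: Preliminary Lemmas

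We take $\sigma=1$, since rescaling $y_t$ changes $\Lambda$ by $O(1)$. The symbols $\kappa,\kappa_1,\dots$ denote positive constants. For an even sequence $b_k$, write $\mathrm{circ}(b_k)=\sum_kb_k\xi_k\xi_k^*$. Besides Gaussian concentration and the Gaussian Poincaré inequality, we use three published results.

(F.1) If $\epsilon$ has independent standardized sub-Gaussian entries and $M$ is nonrandom, then $P(|\epsilon'M\epsilon-\mathrm{tr}M|>t)\le2\exp\{-\kappa\min(t^2/\|M\|_F^2,\,t/\|M\|)\}$ (Rudelson and Vershynin, 2013).

(F.2) Any $s\ge j$ real polynomials of degree at most $l$ in $j$ variables have at most $(8els/j)^j$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

(F.3) For an arc of length $2\pi b$ and an integer $l\ge1$, some real trigonometric polynomial of degree at most $l$ lies below the indicator of the arc and has average $b-1/(l+1)$. This is Selberg's minorant (Montgomery, 1994, Chapter 1).

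Let $D=X'C_0'C_0X$ for a fixed design and $D=NB$ for a Gaussian design. Put

$$Z=C_0XD^{-1/2},\qquad v=D^{1/2}(\beta-\beta^0),\qquad\tilde\epsilon=C_0e .$$

The vector $\tilde\epsilon$ agrees with $\epsilon=(\epsilon_1,\dots,\epsilon_N)'$ outside its first $q_0$ entries, and $\|\tilde\epsilon-\epsilon\|=O_p(1)$. If $A_\phi$ consists of the last $n$ rows of $C_\phi C_0^{-1}$ and $G_\phi=A_\phi'A_\phi$, then

$$L_n(\theta)=(\tilde\epsilon-Zv)'G_\phi(\tilde\epsilon-Zv).$$

The matrix $\mathrm{circ}\{\rho_\phi(\omega_k)\}-G_\phi$ is nonnegative definite with rank at most $q$. Let $\mathcal P=\{\phi:\|\phi\|_1\le2/\gamma\}$. Since $Q_n(\hat\theta)\le Q_n(\theta^0)=N+o_p(N)$,

$$L_n(\hat\theta)\le N+o_p(N)\quad\text{and}\quad P(\hat\phi\in\mathcal P)\to1.\tag{A.1}$$

We first discretize $\rho_\phi$. Unless it is constant, it has at most $4q$ local extrema. Set $\rho_k=1$ if one of these lies in $[\omega_{k-1},\omega_{k+1}]$, and $\rho_k=\rho_\phi(\omega_k)$ otherwise. If $\rho_\phi$ is constant, no value is altered. The sequence $\rho_k$ is positive and even, and only $O(q)$ values have been altered.

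Each unaltered $\rho_k$ dominates $\rho_\phi$ on an adjacent grid cell, and these cells can be chosen distinct. For $\phi\in\mathcal P$ we have $\log\rho_\phi\le\Lambda+O(1)$ everywhere, in particular on the $O(q)$ remaining cells. Jensen's formula gives $\int\log\rho_\phi\ge0$. Hence, uniformly on $\mathcal P$,

$$\sum_k\log\rho_k\ge-o(N),\qquad Nd(\phi)\le2\sum_k\log_+\rho_k+o(N).\tag{A.2}$$

For $K\ge0$ and $\eta>0$, let $M_\eta(K)=K-KZ(Z'KZ+\eta I)^{-1}Z'K$, so that

$$r'M_\eta(K)r=\min_v\{(r-Zv)'K(r-Zv)+\eta\|v\|^2\}.$$

Define $M_0$ and $M_\infty(K)=K$ by taking limits. Then $0\le M_\eta(K)\le K$, the map $M_\eta$ is increasing, and $M_\eta(sK)\ge sM_\eta(K)$ for $0\le s\le1$. With $\Xi=ZZ'/\eta$ we have $M_\eta(K)=(I+K\Xi)^{-1}K$, which yields

$$M_\eta(K_1)-M_\eta(K_2)=\{I-M_\eta(K_1)\Xi\}(K_1-K_2)\{I-\Xi M_\eta(K_2)\}.\tag{A.3}$$

Finally, put $G_{\phi,T}=G_\phi(I+G_\phi/T)^{-1}$, $\tau=\Lambda^2$ and $K_\phi=\mathrm{circ}\{\min(\rho_k,\tau)\}$.

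**Lemma 1.** *Let $p\le N$. For nonrandom $1\le T\le\tau^2$,*

$$\sup_{\phi\in\mathbb R^q,\ 0\le\eta\le\infty}|\tilde\epsilon'M_\eta(G_{\phi,T})\tilde\epsilon-\mathrm{tr}M_\eta(G_{\phi,T})|=o_p(N).\tag{A.4}$$

*Moreover, uniformly in $\theta$ and $0\le\eta<\infty$,*

$$L_n(\theta)+\eta\|v\|^2\ge(1+1/\tau)^{-1}\,\mathrm{tr}M_\eta(K_\phi)-o_p(N).\tag{A.5}$$

*Proof.* Condition on $X$. For $0<\eta<\infty$, the entries of $M_\eta(G_{\phi,T})$ lie in $[-T,T]$. They are rational functions of $(\phi,\eta)$ of degree $N^{O(1)}$ with positive denominators. Compare each entry with each multiple of $N^{-2}$ in $[-T,T]$. By (F.2), there are at most $e^{O(q\log N)}$ joint outcomes, and two matrices with the same outcome differ by at most $1/N$ in norm.

For one representative and fixed $\alpha\in(0,1)$, (F.1) bounds the probability of a deviation $\alpha N$ by $2\exp(-\kappa\alpha^2N/T^2)$. A union bound and (C.2) prove (A.4) with $\epsilon$ in place of $\tilde\epsilon$. The replacement costs $O_p(T\sqrt N)$, and the cases $\eta=0,\infty$ follow by continuity.

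Now take $T=\tau^2$. Since $G_\phi\ge G_{\phi,T}$, the left side of (A.5) is at least $\tilde\epsilon'M_\eta(G_{\phi,T})\tilde\epsilon$. By the resolvent identity, $G_{\phi,T}$ differs from $\mathrm{circ}\{\rho_k/(1+\rho_k/T)\}$ by rank $O(q)$. By (A.3), exchanging the two changes $\mathrm{tr}M_\eta$ by $O(qT)=o(N)$. The latter matrix dominates $K_\phi/(1+1/\tau)$, which proves (A.5). □

Next, fix a nonrandom sequence $\phi\in\mathcal P$ and a nonrandom $\eta$. Write $K=K_\phi$, $K_k=\min(\rho_k,\tau)$ and $R=(Z'KZ+\eta I)^{-1}$. Define

$$w_k=\xi_k^*E\{M_\eta(K)\}\xi_k=K_k(1-\pi_k),\qquad\pi_k=K_kE(\xi_k^*ZRZ'\xi_k),$$

where the expectation is void for a fixed design. Both sequences are even, $0\le\pi_k\le1$, and $\sum_k\pi_k\le p$. Let

$$\mathcal E=\{k:\rho_k\ge\tau\},\qquad m=|\mathcal E|,\qquad\mathcal B=\mathcal E\cup\{k:\pi_k>1/4\},$$

$$\Psi=\sum_{k\in\mathcal B}w_k+\sum_{k\notin\mathcal B}(w_k-1-\log w_k)\ge0 .$$

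A statement proved for every such sequence $\phi$ holds uniformly on $\mathcal P$. It can therefore be applied to $\hat\phi$, with $o_p$ in place of $o$. All lower bounds that we need for $\sum_kw_k$ are trivial when this sum exceeds $2N$, so we assume from now on that $\sum_kw_k\le2N$.

**Lemma 2.** *Let $p=O(N/\Lambda)$. Then the following hold.*

*(i) $\sum_{k\in\mathcal E}(1-\pi_k)\le2N/\Lambda^2$, $m\le p+2N/\Lambda^2$ and $|\mathcal B|=O(N/\Lambda)$.*

*(ii) Both $\sum_{k\notin\mathcal B}\log\rho_k$ and $\sum_{k\notin\mathcal B}\log w_k$ are at least $-\Lambda m-o(N)$.*

*(iii) $\sum_kw_k\ge N+\Psi-\Lambda m-o(N)$.*

*(iv) If $\sum_kw_k\le N+o(N)$ and $\Lambda m=o(N)$, then $\sum_k|\log\rho_k|=o(N)$ and $d(\phi)\to0$.*

*Proof.* Part (i) follows from $K_k=\tau$ on $\mathcal E$ and $\sum\pi_k\le p$. Next,

$$\sum_{k\in\mathcal B}\log_+\rho_k\le m\{\Lambda+O(1)\}+|\mathcal B|\log\tau=\Lambda m+o(N),\qquad\sum_{k\notin\mathcal B}\Big|\log\frac{w_k}{\rho_k}\Big|\le2p .$$

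With (A.2), this gives (ii). Part (iii) follows from $\sum_kw_k=\Psi+\sum_{k\notin\mathcal B}(1+\log w_k)$. In (iv) we have $\Psi=o(N)$. For each $\alpha>0$ there is $\kappa$ with $|\log w|\le\alpha+\kappa(w-1-\log w)$, so $\sum_{k\notin\mathcal B}|\log w_k|=o(N)$. The display then gives $\sum_k\log_+\rho_k=o(N)$, and (A.2) finishes the proof. □

The last lemma constructs the spurious filter.

**Lemma 3.** *Fix $\alpha\in(0,1)$ and let $\Omega\to\infty$. Let $\mathcal I\subset(0,\pi)$ be an open interval of length $\pi b$, and let $\Pi$ be the projection onto the span of the $\xi_k$ with $\pm\omega_k\in\mathcal I$. There is $\kappa$ such that, if $q\ge\kappa\Omega/b$, some nonrandom stationary $\phi$ satisfies $\|\phi\|_1\le\kappa(\Omega/b)^{1/2}e^{\Omega/2}$ and*

$$r'G_\phi r\le\{1+o(1)\}e^{-(1-\alpha)\Omega b}\|r\|^2\quad\text{whenever }\Pi r=0.$$

*Proof.* Let $f_0$ be the minorant (F.3) for $\mathcal I$ with $l=\lceil2/(\alpha b)\rceil$. Then

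$$f(\omega)=f_0(\omega)+f_0(-\omega)=s_0+2\sum_{j=1}^ls_j\cos j\omega$$

lies below the indicator of $\mathcal I\cup-\mathcal I$. It has $s_0\ge(1-\alpha)b$ and $|s_j|\le(2\pi)^{-1}\int|f|\le2b$. Put $u(z)=\Omega\sum_{j\ge1}s_jz^j$. Then $|u|\le6\Omega/\alpha$ on the closed disk, and $|e^u|^2=e^{\Omega(f-s_0)}$ on the circle.

Let $g=\sum_{j=0}^\nu u^j/j!$ with $\nu=\lceil6e^2\Omega/\alpha\rceil$. On the disk,

$$|g-e^u|\le\sum_{j>\nu}e^{-j}\le e^{-\nu}<\min(|e^u|,e^{-\Omega}).$$

So $g$ has no root there and $g(0)=1$. On the circle $|g|\le2e^{\Omega/2}$, and outside $\mathcal I\cup-\mathcal I$ we have $|g|^2\le\{1+o(1)\}e^{-(1-\alpha)\Omega b}$. Take $a_\phi=a_0g$, whose degree is at most $q_0+l\nu=O(\Omega/b)$. The bound on $\|\phi\|_1$ follows from the Cauchy–Schwarz inequality and Parseval's identity. The other bound follows from $G_\phi\le\mathrm{circ}\{|g(e^{i\omega_k})|^2\}$. □

### Appendix B: Proof of Theorem 1

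Take $\eta=0$. In case (a), Lemma 2(i) gives $\Lambda m=o(N)$. By Lemma 2(iii) and (A.5),

$$\inf_{\beta\in\mathbb R^p,\ \phi\in\mathcal P}L_n(\theta)\ge N-o_p(N).\tag{B.1}$$

With (A.1), this gives $\hat\sigma^2\to_p1$. Also, (A.1) and (A.5) show that $\sum_kw_k\le N+o_p(N)$ at $\hat\phi$, so Lemma 2(iv) applies.

In case (b), let $h=\{c+o(1)\}/\Lambda$ be the bound and $\mathcal D$ the exceptional set. Then $p\le Nh+|\mathcal D|$, so Lemma 2 applies and $\Lambda m/N\le c+o(1)$. Put $z_k=Z'\xi_k$, so that $\|z_k\|^2=h_k$ and $\sum_kz_kz_k^*=I$. Let $S=RZ'K^2ZR$. Since $\sum_kK_kz_k^*Sz_k=\sum_kK_k\pi_k$,

$$\sum_kw_k=\sum_kK_k(1-2\pi_k+z_k^*Sz_k)\ge\sum_{k\notin\mathcal B}\rho_ke^{-4\pi_k}(1+z_k^*Sz_k).\tag{B.2}$$

We claim that

$$\sum_{k\notin\mathcal B}\log(1+z_k^*Sz_k)\ge(m/h)\log2-o(N).\tag{B.3}$$

This is trivial if $\Lambda m=o(N)$. Passing to subsequences, we may assume that $m\asymp N/\Lambda$.

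Let $U$ have columns $z_k$, $k\in\mathcal E\setminus\mathcal D$. Since $\tau UU^*\le R^{-1}$, the eigenvalues of $\tau U^*RU$ lie in $[0,1]$. Its diagonal entries are the corresponding $\pi_k$. Fix $\alpha\in(0,1)$. By Lemma 2(i), its eigenvectors with eigenvalue at least $1-\alpha$ span a space of dimension $j=m-o(m)$.

By the singular value decomposition, this space has an orthonormal basis $b_1,\dots,b_j$ for which the vectors $u_i=\tau RUb_i$ are orthogonal. Let $t_i=\|Ub_i\|^2/h$, so that $\sum_it_i\le m$. Since $(Ub_i)^*u_i\ge1-\alpha$,

$$h\|u_i\|^2\ge s_i:=(1-\alpha)^2/(t_i+\alpha).$$

With $o_i=u_i/\|u_i\|$, we obtain $S\ge\tau^2RUU^*R\ge h^{-1}\sum_is_io_io_i^*$. For $k\notin\mathcal D$, the weights $|o_i^*z_k|^2/h$ sum to at most one. Concavity of the logarithm therefore gives

$$\log(1+z_k^*Sz_k)\ge h^{-1}\sum_i|o_i^*z_k|^2\log(1+s_i).$$

Sum over $k\notin\mathcal B\cup\mathcal D$. Because $s_i\le1/\alpha$ and $\sum_{k\in\mathcal B\cup\mathcal D}h_k\le h|\mathcal B|+|\mathcal D|=o(hN)$, the left side of (B.3) is at least $h^{-1}\sum_i\log(1+s_i)-o(N)$. As $\log(1+s_i)$ is convex and decreasing in $t_i$,

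$$\sum_i\log(1+s_i)\ge j\log\Big\{1+\frac{(1-\alpha)^2}{m/j+\alpha}\Big\}.$$

Letting $n\to\infty$ and then $\alpha\to0$ proves (B.3).

Now apply the arithmetic–geometric mean inequality to (B.2). By (B.3) and Lemma 2(ii),

$$\frac1N\sum_kw_k\ge\exp\Big\{\Big(\frac{\log2}c-1\Big)\frac{\Lambda m}N\Big\}-o(1)\ge\min\{1,2e^{-c}\}-o(1).$$

With (A.5), this proves the lower bound. If $c<\log2$, the display also shows that $\sum_kw_k\le N+o(N)$ forces $\Lambda m=o(N)$. The argument for (a) then applies. This completes the proof.

### Appendix C: Proof of Theorem 2

The columns of $Z$ are the indicators of $J,2J,\dots,pJ$. Hence $h_k=1/J$, and Theorem 1(b) gives the lower bound. Also,

$$\xi_k^*Zv=N^{-1/2}\sum_{l=1}^pe^{-2\pi ikl/p}v_l$$

is an arbitrary conjugate-symmetric sequence of period $p$ in $k$. Take $\mathcal I=(0,\pi/J)$ in Lemma 3, so that $b=1/J$ and $\Pi$ corresponds to $0<|k|<p/2$. Choose a real $v$ with $\xi_k^*Zv=\xi_k^*\tilde\epsilon$ for these $k$, and with $\xi_k^*Zv=0$ for the other residues modulo $p$.

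Then $\Pi(\tilde\epsilon-Zv)=0$ and $\|v\|^2=J\|\Pi\tilde\epsilon\|^2=N+o_p(N)$. Since $\|Z'\tilde\epsilon\|^2=O_p(p)$, we have $\|\tilde\epsilon-Zv\|^2=2N+o_p(N)$.

Apply Lemma 3 with $\Omega=(1-\alpha)\Lambda$, for which $\Omega/b=O(\Lambda^2)=o(q)$. The penalties are negligible, because $\gamma\|\phi\|_1=O(\Lambda e^{-\alpha\Lambda/2})$ and $\lambda\|\beta\|_1\le\lambda\sqrt p\,\|\beta\|=o_p(1)$. Therefore

$$L_n(\hat\theta)\le Q_n(\beta,\phi)\le2Ne^{-(1-\alpha)^2c}+o_p(N).$$

As $\alpha$ is arbitrary, this and (A.1) complete the proof.

### Appendix D: Proof of Theorem 3

Here $p=O(N/\Lambda)$, and all eigenvalues of $\mathrm{cov}(\mathrm{vec}\,Z)$ are of exact order $1/N$. We use a standard consequence of (F.1) and a $1/4$-net of the sphere. If $A$ is a centered Gaussian $j\times l$ matrix with $\|\mathrm{cov}(\mathrm{vec}\,A)\|=O(1/N)$, then for $l\le t\le j$,

$$P\{\|A'A-E(A'A)\|>\kappa\sqrt{jt}/N\}\le2e^{-t}.\tag{D.1}$$

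In particular, $\|Z'Z-I\|=o_p(1)$. Since $\|Z'\tilde\epsilon\|^2=O_p(p)$, it follows that

$$\|\tilde\epsilon-Zv\|^2=N+\|v\|^2+o_p(N)\quad\text{uniformly for }\|v\|^2=O(N).\tag{D.2}$$

*Step 1: concentration of the trace.* Let $\eta$ be $\Lambda^{-3}$ or a positive constant. Write $M=M_\eta(K)$ and $Y=KZR$. Then $\|M\|\le\tau$, $\|R\|\le1/\eta$ and $\|Y\|^2\le\tau/\eta$. Differentiation with respect to $Z$ gives

$$dM=-M\,dZ\,Y'-Y\,dZ'M,\qquad dR=-R\,dZ'Y-Y'dZ\,R,\qquad dY=M\,dZ\,R-Y\,dZ'Y.$$

Thus $\mathrm{tr}M$ is a Lipschitz function of $Z$ with constant $\sqrt p\,\Lambda^{O(1)}$. It deviates from its mean by more than $N^{3/4}$ with probability at most $2\exp(-N^{3/2}\Lambda^{-O(1)})$.

Take a union bound over the $e^{O(N\log N)}$ symmetric circulants whose eigenvalues are multiples of $N^{-4}$ in $[0,\tau]$. By (A.3), rounding $K$ to this grid changes $\mathrm{tr}M$ by at most $(1+\tau\|Z\|^2/\eta)^2N^{-3}$, which has vanishing mean. Hence (A.5) holds uniformly on $\mathcal P$ with $\sum_kw_k$ in place of $\mathrm{tr}M_\eta(K_\phi)$.

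The rows of $Z$ after the first $q_0$ equal $N^{-1/2}\tilde x_t'B^{-1/2}$. Giving all rows this form changes $M=(K^{-1}+ZZ'/\eta)^{-1}$ by rank at most $2q_0$, and its trace by $O(\tau)$. We use this stationary version of $Z$ in the definition of $w_k$ and $\pi_k$, and throughout Step 2.

*Step 2: the mean of the trace.* We combine Gaussian integration by parts with the Poincaré inequality, as in Pastur (2005). Let

$$\Delta_j=B^{-1/2}E(\tilde x_{t+j}\tilde x_t')B^{-1/2},\qquad H_k=N^{-1}\sum_{|j|<N}\Delta_j\cos(j\omega_k).$$

By (C.4), $\sum_j(1+|j|)\|\Delta_j\|=O(1)$. For large $n$ the $H_k$ are positive definite, $\sum_kH_k=I$, and $\bar h:=\max_k\mathrm{tr}H_k\le\{c+o(1)\}/\Lambda$.

Let $U$ project onto the span of the $\xi_k$ with $k$ in a symmetric set $\mathcal U$. Let $V$ be nonrandom with $\|V\|\le\Lambda^{O(1)}$. We write $\simeq$ for equality up to an error of size $\Lambda^{O(1)}$, and claim that

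$$E\,\mathrm{tr}(Z'UYV)\simeq\sum_{k\in\mathcal U}w_k\,\mathrm{tr}\{H_kE(R)V\}.\tag{D.3}$$

With an independent copy $\tilde Z$ of $Z$, integration by parts turns the left side into

$$E\,\mathrm{tr}(\tilde Z'UM\tilde ZRV)-E\,\mathrm{tr}(\tilde Z'UY\tilde Z'YV).$$

Average over $\tilde Z$ first. The second trace is then bounded by $N^{-1}\sum_j\|\Delta_j\|\,\|UY\|_F\|YV\|_F\le\Lambda^{O(1)}$. The first becomes

$$N^{-1}\sum_{|j|<N}\Big\{\sum_t(UM)_{t+j,t}\Big\}\mathrm{tr}(\Delta_jRV).$$

The inner sum is at most $N\tau$ in absolute value. By the Poincaré inequality, $\mathrm{tr}(\Delta_jRV)$ has standard deviation at most $\|\Delta_j\|\Lambda^{O(1)}$. So we may replace $M$ and $R$ by their means. Extending the inner sum cyclically changes it by at most $|j|\tau$ and turns it into $\sum_{k\in\mathcal U}w_k\cos(j\omega_k)$. This proves (D.3).

Define

$$W_1=\sum_{k\in\mathcal B}w_kH_k,\qquad W_0=\eta I+\sum_{k\notin\mathcal B}w_kH_k,\qquad W=W_0+W_1 .$$

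Taking $\mathcal U=\mathcal B$ and $V=I$ in (D.3) gives $\sum_{k\in\mathcal B}\pi_k\simeq\mathrm{tr}\{W_1E(R)\}$. Taking $U=I$ and $V=W_1W^{-1}$, and using $Z'Y=I-\eta R$, gives $\mathrm{tr}(W_1W^{-1})\simeq\mathrm{tr}\{W_1E(R)\}$. By Lemma 2(i),

$$m\le\mathrm{tr}(W_1W^{-1})+o(N/\Lambda).\tag{D.4}$$

Now let $\eta=\Lambda^{-3}$ and $s=\mathrm{tr}(W_1W^{-1})/p\in[0,1)$. We use three consequences of the concavity of the logarithm:

$$\begin{aligned}
\log\det W-\log\det W_0&\ge-p\log(1-s)\ge ps,\\
\log\det W&\le p\log(\mathrm{tr}W/p)\le\mathrm{tr}W-p,\\
\log\det W_0&\ge\sum_{k\notin\mathcal B}\mathrm{tr}(H_k)\log w_k-\bar h|\mathcal B|\log(1/\eta).
\end{aligned}\tag{D.5}$$

The last is a form of the determinant inequality of Ball (1989). To check it, note that an eigenvalue of $W_0$ with unit eigenvector $o$ is an average, with weights $o'H_ko$, of the numbers $\eta$ for $k\in\mathcal B$ and $w_k+\eta$ for $k\notin\mathcal B$.

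Together, the three inequalities give $ps\le\bar h\Psi+\eta p+\bar h|\mathcal B|\log(1/\eta)$. Since $\Psi=O(N)$ by Lemma 2(iii), we conclude from (D.4) and Lemma 2(iii) that

$$\Lambda m\le c\Psi+o(N),\qquad\sum_kw_k\ge N+(1-c)\Psi-o(N).\tag{D.6}$$

*Step 3: removing the ridge term.* Let $T=\Lambda^{1/2}$, and let $\mu_j$ be the $j$th largest eigenvalue of $G_{\phi,T}$. Put $j_0=\lceil N\log\Lambda/(2\Lambda)\rceil$. With probability tending to one,

$$Z'G_{\phi,T}Z\ge N^{-1}(\kappa_1j\mu_j-1)I\quad\text{for all }\phi\in\mathcal P,\ j\ge j_0.\tag{D.7}$$

Indeed, for fixed $\phi$ and $j$, apply (D.1) to the coordinates of $Z$ along the top $j$ eigenvectors, with $t$ a small multiple of $j$. This gives $Z'G_{\phi,T}Z\ge(\kappa_1j\mu_j/N)I$ outside an event of probability $2e^{-\kappa_2j}$. On $\mathcal P$, the map $\phi\mapsto G_{\phi,T}$ is Lipschitz with constant $N^{O(1)}$. A net of $e^{O(q\log N)}$ points therefore approximates it within $N^{-2}$, and a union bound gives (D.7).

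By (A.2) and $\log\rho_k\le\Lambda+O(1)$, at least $\{2-o(1)\}j_0$ of the $\rho_k$ exceed $1/\Lambda$. By interlacing, $\mu_{j_0}\ge1/(2\Lambda)$. Hence $Z'G_{\phi,T}Z\ge\Lambda^{-2}I$ on the event (D.7) for large $n$. Writing $\hat v$ for the value of $v$ at $\hat\beta$, we get

$$\Lambda^{-2}\|\hat v\|^2\le2L_n(\hat\theta)+2T\|\tilde\epsilon\|^2=O_p(N\Lambda^{1/2}).$$

Thus $\eta\|\hat v\|^2=o_p(N)$ for $\eta=\Lambda^{-3}$. By Step 1 and (A.1), at $\phi=\hat\phi$,

$$\sum_kw_k-o_p(N)\le L_n(\hat\theta)\le N+o_p(N).\tag{D.8}$$

*Step 4: part (a).* If $c<1$, then (D.6) and (D.8) give $\hat\sigma^2\to_p1$, $\Psi=o_p(N)$ and $\Lambda m=o_p(N)$. Lemma 2(iv) gives $d(\hat\phi)\to_p0$.

The same lemma and interlacing show that all but $o_p(N)$ eigenvalues of $\hat G=G_{\hat\phi,T}$ exceed $1-o_p(1)$. So $\mathrm{tr}\hat G\ge N-o_p(N)$, and (D.7) gives $Z'\hat GZ\ge(\kappa_1/4)I$ with probability tending to one.

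Let $v_0$ minimize $(\tilde\epsilon-Zv)'\hat G(\tilde\epsilon-Zv)$. The matrix $\hat G-M_0(\hat G)$ has trace at most $pT=o(N)$. By (A.4),

$$v_0'Z'\hat GZv_0=\tilde\epsilon'\{\hat G-M_0(\hat G)\}\tilde\epsilon=o_p(N),$$

$$(\hat v-v_0)'Z'\hat GZ(\hat v-v_0)\le L_n(\hat\theta)-\tilde\epsilon'M_0(\hat G)\tilde\epsilon\le o_p(N).$$

Hence $\|\hat v\|^2=o_p(N)$, that is, $\|\hat\beta-\beta^0\|\to_p0$.

*Step 5: cancelling a band.* This step and (D.2) need only (C.1), (C.4), $p\to\infty$ and $p/N\to0$. Fix a small $s>0$ and put $b=sh_{\max}$. Choose $\mathcal I$ in Lemma 3 so that its closure contains a maximizer of $h$. Then $\Pi$ has rank $l\sim Nb$, and $l\le p$.

Let $\chi$ be a real unit vector in the range of $\Pi$. The vector $\zeta=C_0'\chi$ lies in the same range, so $\max_t\zeta_t^2=O(l/N)=o(1)$. Extending the sums over $t$ cyclically, we find, uniformly in $\chi$,

$$E\|Z'\chi\|^2=\frac1N\sum_j\mathrm{tr}(B^{-1}\Gamma_j)\sum_t\zeta_{t+j}\zeta_t=\sum_k|\xi_k^*\chi|^2h(\omega_k)+o(p/N)=h_{\max}\{1+o(1)\}.$$

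By (D.1) with $j=p$ and $t=l$, we have $\min_\chi\|Z'\chi\|^2\ge h_{\max}(1-\kappa\sqrt s)$ with probability tending to one. Here $\kappa$ does not depend on $s$. Also $\|\Pi\tilde\epsilon\|^2=l\{1+o_p(1)\}$. Hence, with probability tending to one, the equation $\Pi(\tilde\epsilon-Zv)=0$ has a solution with

$$\|v\|^2\le Ns(1+\kappa_3\sqrt s).$$

*Step 6: parts (b) and (c).* Combine this $v$ with the filter of Lemma 3 for $\Omega=(1-\alpha)\Lambda$. The penalties are negligible as in Appendix C. By (D.2),

$$L_n(\hat\theta)/N\le\{1+s(1+\kappa_3\sqrt s)\}\,e^{-(1-\alpha)^2cs}+o_p(1).$$

Choose $\alpha$ with $(1-\alpha)^2c>1$, and then $s$ small. The right side is $1-3\alpha_0+o_p(1)$ for some $\alpha_0>0$.

Next, use Steps 1 and 2 with the constant $\eta=2c/\alpha_0$. Since $\mathrm{tr}(W_1W^{-1})\le2N\bar h/\eta$, (D.4) gives $\Lambda m\le\alpha_0N+o(N)$. By Lemma 2(iii) and Step 1,

$$L_n(\hat\theta)+\eta\|\hat v\|^2\ge(1-\alpha_0)N-o_p(N).$$

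Thus $\eta\|\hat v\|^2\ge\alpha_0N$ with probability tending to one, which proves (b).

In case (c), $H_k=I/N$ and $h_{\max}=p/N$. With $\eta=\Lambda^{-3}$, (D.4), (D.5) and Lemma 2(ii) give

$$\log\Big(\eta+\frac1N\sum_kw_k\Big)\ge\min_{0\le s<1}\{-\log(1-s)-cs\}-o(1)=\log(ce^{1-c})-o(1).$$

By (D.8), this is the required lower bound.

For the upper bound, take $b=sp/N$ with $s=1-1/c$. In a real orthonormal basis of the range of $\Pi$, the matrix $\Pi Z$ is $l\times p$ with independent $N(0,1/N)$ entries. The solution of $\Pi(\tilde\epsilon-Zv)=0$ with least norm therefore has $\|v\|^2$ equal to $N\|\Pi\tilde\epsilon\|^2$ divided by a chi-squared variable with $p-l+1$ degrees of freedom. So $\|v\|^2/N\to_ps/(1-s)=c-1$. As above,

$$L_n(\hat\theta)/N\le ce^{-(1-\alpha)^2(c-1)}+o_p(1)$$

for every $\alpha\in(0,1)$. This completes the proof.

### Appendix E: Proof of Theorem 4

By (C.2), $p\to\infty$. Take $v$ from Step 5 of Appendix D with a fixed small $s$. Then $b\asymp p/n$ and $qb^2\to\infty$. The choice $\Omega=\sqrt q$ gives $\Omega/b=o(q)$ and $\Omega b\to\infty$. Lemma 3 and (D.2) show that $\inf L_n=o_p(n)$. Consequently,

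$$L_n(\hat\theta^*)\le Q_n^*(\tilde\theta)\le\inf L_n+1+(\lambda^*p+\gamma^*q)\log n=o_p(n).$$

Now fix $r>0$ and apply (B.1), conditionally on $X$, with $\gamma=n^{-r-1}$. That bound does not involve $\lambda$ or $\|\beta^0\|$. It shows that $\|\hat\phi^*\|_1>n^{r+1}$ with probability tending to one. Since $\|\hat\phi^*\|\ge\|\hat\phi^*\|_1/\sqrt q$, the proof is complete.
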